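# Optimal One-Round Private Aggregation and Learning with Dropouts and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device learning, devices can prepare correlated noise in advance and then report their data in one message each, so that most of the noise cancels at the server. In practice, some devices never report and others collude with the server. Known one-round schemes then lose accuracy, and it has been open how much of this loss is necessary. In this paper, we determine the minimax error of one-round private mean estimation for every number of dropouts and colluders. The result covers arbitrary setups, encoders and decoders, and its leading constant is exact as the privacy parameter and the error tend to zero. The cost of dropouts persists under computational privacy. We also show that, on dominated families of distributions, every dropout-tolerant protocol can be simulated by a noninteractive locally private one. Consequences include a characterization of distribution-specific learning when most devices drop out, and tight bounds for private selection.

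## I. Introduction

Phones, meters and wearable sensors hold much of the data from which models are now trained. Their owners are often unwilling to hand this data to a server. Federated learning and analytics therefore work with aggregates, most importantly the mean of one vector per device [1].

Differential privacy (DP) limits what such an aggregate reveals, at a cost that depends on who is trusted. For $n$ unit vectors in $\mathbb R^d$ and concentrated privacy parameter $\rho$, a trusted curator achieves squared error $d/(2\rho n^2)$. If each device protects itself with independent noise, the error is $n$ times larger. Pairwise masks that cancel in the sum close this gap without a curator [2]–[5]. Once the masks are in place, each device sends only one message.

The difficulty is that devices are unreliable, and the masks of a missing device do not cancel. Secure aggregation repairs this through further interaction with the survivors [2]. This requires devices to stay reachable after they report, so it is important to know what can be achieved without it.

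Several one-round schemes tolerate dropouts. Chan et al. [6] and Won et al. [7] compute scalar sums with error growing roughly as the square root of the number of failures. Vithana et al. [8] formulated the vector problem with both dropouts and collusion, and optimized a correlated Gaussian scheme. Their converse is restricted to unbiased Gaussian mechanisms without collusion. These works leave open the optimal error under collusion. They also leave open whether nonlinear encoding, a trusted setup or cryptography can avoid the cost of dropouts.

In this paper, we answer both questions. A server that can decode from many subsets of the messages can run all of those decodings when every message arrives. We show that privacy against this server forces information constraints of the kind found in local DP.

Our contributions are the following.

- Suppose at least $t=pn$ devices respond and at most $c$ collude. We prove that the minimax squared error is
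$$
(1+o(1))\,\frac{d}{2\rho t}\Big(\sqrt{pu}+\sqrt{(1-p)(1-u)}\Big)^2
$$
as $\rho$ and this quantity tend to zero. Here $u=1/n$ if $c<n/2$, and $u=\min\{p,1/(n-c)\}$ otherwise.
- We attain this error with a Gaussian version of the buffering technique of [7]. It improves on the pairwise-noise schemes of [5], [8] by a factor that can exceed $\sqrt n/4$.
- We show that the cost of dropouts remains under approximate and computational DP.
- We reduce dropout-tolerant protocols for general statistical tasks to noninteractive local protocols. We also find the sample complexity of private selection at accuracies below the dropout rate.

Section II collects background, and Section III defines the problem. Section IV gives the scheme, and Section V states its guarantees. Section VI presents the lower bounds and the reduction. Section VII compares the formulas numerically, Section VIII discusses related work, and Section IX concludes. Proofs are in the Appendix.

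## II. Preliminaries

The data domain contains a null value, which is $0$ for vectors. Two datasets are *adjacent* if one is obtained from the other by replacing one entry with the null value. Write $D_\alpha$ for Rényi divergence.

**Definition 1** (zCDP [9]). A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\rho\alpha$ for all adjacent $x,x'$ and all $\alpha>1$.

Our lower bounds also hold under the stronger requirement of privacy against arbitrary replacement of an entry. We use four known facts.

**Lemma 1.** $D_\alpha(\mathcal N(a,\Sigma)\|\mathcal N(a',\Sigma))=\frac\alpha2(a-a')^\top\Sigma^{-1}(a-a')$.

**Lemma 2** ([9]). The zCDP parameter adds under adaptive composition and is preserved by post-processing. Under $\rho$-zCDP, the KL divergence between outputs on adjacent datasets is at most $\rho$.

**Lemma 3** (see [17]). If two communicating parties have independent inputs and random tapes, then these remain independent conditionally on the transcript.

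**Lemma 4** ([10]). Let $n\ge2m$. Join two $m$-subsets of $[n]$ when they are disjoint. The adjacency matrix of this graph, divided by its degree, has least eigenvalue $-m/(n-m)$.

The Hellinger distance is $h(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. It is an upper bound on total variation distance.

## III. System Modeling and Problem Formulation

### A. One-Round Aggregation System

There are $n\ge2$ devices and one server. A protocol has two phases.

The *setup* takes place before the data is available. It gives a state $r_0$ to the server and a state $r_i$ to device $i$. In a *dealer* setup, the states have an arbitrary joint distribution. In an *interactive* setup, the parties start with independent random tapes and communicate over private channels for any finite number of rounds. A party's state is then its tape and the messages it received.

In the *online* phase, device $i$ obtains $x_i$ and sends $y_i=\mathrm{Enc}_i(x_i,r_i)$ to the server. Only the messages from a set $S$ arrive, and the server outputs $\mathrm{Dec}(S,y_S,r_0)$. Message length and computation are unrestricted.

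For mean estimation, the inputs lie in the unit ball of $\mathbb R^d$ and $|S|\ge t\ge1$. Put $p=t/n$ and $q=1-p$, and let $\hat x$ be the output. We study two risks:
$$
R_{\rm emp}=\sup_{S,\,x}\ \mathbb E\Big\|\hat x-\frac1{|S|}\sum_{i\in S}x_i\Big\|^2,
\qquad
R_{\rm pop}=\sup_{S,\,D}\ \mathbb E_{x\sim D^n}\big\|\hat x-\mathbb E_Dx_1\big\|^2 .
$$
We also consider *independent dropouts*, where each device responds with probability $p=1-q$, independently of everything else.

### B. Threat Model

All parties follow the protocol. The server may pool its information with a set $C$ of at most $c\le n-1$ devices. A device cannot know who else will respond, so privacy must hold when all messages arrive.

**Definition 2.** A protocol is *$(\rho,c)$-private* if, for every $C$ with $|C|\le c$, the view $(r_0,r_C,y_1,\dots,y_n)$ is $\rho$-zCDP with respect to each input $x_i$, $i\notin C$.

Put $m=n-c$ and define
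$$
u=\begin{cases}1/n,&\text{for a dealer setup, or if }c<n/2,\\ \min\{p,1/m\},&\text{for an interactive setup with }c\ge n/2.\end{cases}
$$
Our results are stated in terms of
$$
F(p,u)=\Big(\sqrt{pu}+\sqrt{(1-p)(1-u)}\Big)^2,\qquad V=\frac{d\,F(p,u)}{2\rho t}. \tag{1}
$$
Thus $F$ is the ratio of $V$ to the error of the local Gaussian mechanism. Up to absolute constants, $F$ equals $q+u$.

## IV. Our One-Round Scheme

We first recall how masks reduce noise, and then make them robust to dropouts.

### A. Cancelling Noise with Pairwise Masks

Let each pair of devices share a Gaussian vector $\zeta_{ij}=-\zeta_{ji}$, and let device $i$ draw a small private noise $w_i$. If the device releases $x_i+w_i+\sum_j\zeta_{ij}$, the masks vanish from the total. With large masks, every honest device is protected by the combined noise of all honest devices. This combination appears in [3], with zCDP accounting in [4], and with Gaussian masks in [5]. However, each dropout leaves its masks in the total, so the masks cannot be made large.

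### B. Tolerating Dropouts with Deposits

We apply the masked release to a random pad during the setup, and later use that pad to protect the data. The masks then always cancel, and a dropout leaves only its pad in the total. Storing a noisy message at the server ahead of time is the idea behind the future ciphertexts of Won et al. [7]. We use Gaussian noise and subtract the conditional mean of the pads, which yields the optimal constant.

**Algorithm 1** (parameters $\sigma^2,\omega,v$)

*Setup:*

1. Each pair $i<j$ shares $\zeta_{ij}=-\zeta_{ji}\sim\mathcal N(0,vI_d)$.
2. Device $i$ draws $z_i\sim\mathcal N(0,\sigma^2I_d)$ and $w_i\sim\mathcal N(0,\omega I_d)$.
3. Device $i$ deposits $b_i=z_i+w_i+\sum_{j\ne i}\zeta_{ij}$ with the server, which computes $b=\sum_ib_i$.

*Online:*

4. Device $i$ sends $y_i=x_i+z_i$.
5. The server outputs
$$
\hat x=\frac1{|S|}\sum_{i\in S}y_i-\frac{\sigma^2}{n(\sigma^2+\omega)}\,b.
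$$

A dealer can instead give $z_i$ to device $i$ and $b=\sum_iz_i+\mathcal N(0,n\omega I_d)$ to the server. When $c<n/2$, the devices can emulate this dealer by secure computation.

## V. Privacy and Error Analysis

The adversary's view is equivalent to two independent releases, one local and one masked. Dividing the privacy budget between them gives the following result.

**Theorem 1.** For all $n,t,c,d$, all $\rho>0$ and every $V'>V$, there is a $(\rho,c)$-private protocol with $R_{\rm emp}\le V'$ and $R_{\rm pop}\le V'+1/t$.

*Proof:* See Appendix A.

## VI. Optimality Analysis

### A. Mean Estimation

Our main lower bound assumes neither unbiasedness nor any particular form of noise.

**Theorem 2.** Consider any $(\rho,c)$-private protocol. Let $(R,U)$ be either $(R_{\rm emp},V)$ or $(R_{\rm pop},V+1/t)$. Then
$$
R\ge\big(1-2\rho-9U^{1/3}\big)\,U .
$$
If $\rho\le1/4$, then also $R\ge\min\{1,U\}/160$. Both bounds hold even when $S$ is a uniformly random set of size $t$.

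*Proof:* See Appendix B.

The output $0$ has risk at most $1$. Theorems 1 and 2 therefore show that the minimax risk is $\Theta(\min\{1,U\})$ for all $\rho\le1/4$. It is $(1+o(1))U$ as $\rho,U\to0$, uniformly in the other parameters.

In particular, a constant dropout rate leaves only a constant-factor gain over local DP. Collusion is free below one half of the devices, and above one half its cost adds to that of dropouts.

Cryptography does not remove the dropout term, because an efficient attack exists. Recall that $(\varepsilon,\delta)$-DP requires $\Pr[\text{accept}\mid x]\le e^\varepsilon\Pr[\text{accept}\mid x']+\delta$ for every test of the view and all adjacent $x,x'$.

**Theorem 3.** Assume independent dropouts with $0<p<1$, and let $0<\varepsilon\le1$ and $\delta\le q/(48n)$. Suppose the server's view satisfies the $(\varepsilon,\delta)$-DP inequality for nonuniform tests that make $\lceil n/(pq)\rceil$ calls to the decoder and polynomially many arithmetic operations. Then, for some $D$,
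$$
\mathbb E\|\hat x-\mathbb E_Dx_1\|^2\ge\min\Big\{\frac1{160},\ \frac{qd}{512\,\varepsilon^2np}\Big\}.
$$

*Proof:* See Appendix C.

### B. General Learning Tasks

Now let the data domain be any finite set, and assume independent dropouts and an arbitrary dealer. Let $P_D$ be the law of $(S,y_S,r_0)$ when the data is i.i.d. from $D$. A *local protocol* is one in which each device independently applies a fixed private randomizer to its input and sends the result.

Fix a reference distribution $D_0$. From a one-round protocol we construct a randomizer $Q$ as follows. On input $x$, choose $i\in[n]$ uniformly, set $x_i=x$, and draw the other inputs from $D_0$. Simulate the setup and all $n$ devices, and output $(i,x_{-i},r_0,y_1,\dots,y_n)$.

A single device can run $Q$. Conditioning on $(i,x_{-i})$ shows that $Q$ inherits the protocol's zCDP, pure DP or approximate DP guarantee. Write $QD$ for its output law on an input drawn from $D$.

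**Assumption 1** (Domination). For some $s>0$, every $D\in\mathcal D$ satisfies $pD(x)\le(1-s)D_0(x)$ for all $x$.

**Theorem 4.** Under Assumption 1, for all $D,D'\in\mathcal D$,
$$
h^2(P_D,P_{D'})\le\frac{\pi^2}{4}\cdot\frac{np}{s}\,h^2(QD,QD'). \tag{2}
$$
If $\mathcal D$ is finite and $0<\beta<1$, there is a local protocol with randomizer $Q$ and
$$
N=\Big\lceil\frac{5np}{s\beta^2}\log\frac{|\mathcal D|}\beta\Big\rceil
$$
devices whose output is within total variation $2\beta$ of the original output, for every $D\in\mathcal D$.

*Proof:* See Appendix D.

**Corollary 1.** Fix an instance distribution and a finite class $\mathcal C$ of binary concepts. Let labels be flipped independently with probability $\eta\in[0,1/2)$, and suppose $s=1-2p(1-\eta)>0$. If a one-round protocol learns $\mathcal C$ with probability $0.9$, then a local protocol with $O(\lceil np\log(2|\mathcal C|)/s\rceil)$ devices learns it with probability $0.8$, with the same accuracy and privacy.

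*Proof:* Let $D_0$ have the given instance distribution and uniform labels. Every target satisfies $D\le2(1-\eta)D_0$. Apply Theorem 4 with $\beta=0.05$. ∎

Conversely, a local protocol with $N$ devices tolerates dropouts if $O(N/p)$ devices are enrolled. For any fixed $p<1/2$, the two models thus have the same sample complexity up to a factor $O(\log|\mathcal C|)$, even without label noise. Under pure DP, the results of [13] then limit polynomial-sample learning of classes with polynomial description length to nonadaptive statistical queries. For example, parities require exponentially many devices. With no dropouts or collusion, a dealer allows any finite central computation in one round [14].

For specific problems the logarithmic loss can be avoided. In *selection*, the inputs are i.i.d. in $\{\pm1\}^d$. With probability $2/3$, the server must find a coordinate whose mean is within $\tau$ of the largest.

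**Theorem 5.** Let $d\ge8$, $\rho\le1$, $c\le n/2$ and $0<2\tau\le q\le1/2$. With independent dropouts and either kind of setup, the number of devices required for $(\rho,c)$-private selection is
$$
\Theta\Big(\Big(1+\frac{qd}\rho\Big)\frac{\log d}{\tau^2}\Big).
$$

*Proof:* See Appendix E.

A curator needs only logarithmic dependence on $d$. A constant dropout rate therefore has an exponential cost here.

## VII. Numerical Comparison

We compare (1) with the pairwise-noise family of Section IV-A, decoded by averaging. Let $k=n-t$, $A=\omega$ and $B=\omega+mv$. Its error is $\frac dt[A+\frac km(B-A)]$. By the covariance computation in Appendix A, its privacy constraint is $\frac1{mA}+\frac{m-1}{mB}\le2\rho$.

Optimizing over $B\ge A$ gives an error ratio to local DP of $F(1-k/m,1/m)$ if $k<m$, and $1$ otherwise. For $k=m=\sqrt n$, pairwise noise gives no gain, whereas (1) gives a ratio below $4/\sqrt n$. Table I evaluates the two formulas.

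**Table I.** Squared error relative to the local Gaussian mechanism, for $n=10{,}000$ and an interactive setup.

| Dropouts | Colluders | Pairwise noise | Our scheme |
|---:|---:|---:|---:|
| 100 | 0 | 0.0121 | 0.0121 |
| 100 | 4,000 | 0.0201 | 0.0121 |
| 100 | 9,000 | 0.1198 | 0.0173 |
| 100 | 9,900 | 1 | 0.0396 |
| 5,000 | 0 | 0.5100 | 0.5100 |

## VIII. Related Work

Private aggregation with failures has mostly been studied through constructions. Chan et al. [6] use a binary tree of cryptographic aggregates, Won et al. [7] buffer future ciphertexts, and Sabater et al. [5] use pairwise Gaussian noise. The closest work is that of Vithana et al. [8]. Theorem 2 shows that their Gaussian approach is asymptotically optimal among all protocols when $c=0$, and Theorem 1 improves on it under collusion. Work on ad hoc private simultaneous messages [15] observed that a server receiving extra messages can evaluate the function on every admissible subset. We quantify what this costs under DP.

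Our proofs use several established tools. Conditional independence across a cut underlies the distributed lower bounds of Beimel et al. [16] and McGregor et al. [17]. The eigenvalue argument for disjoint sets is due to Lovász [10]. Correlating the output with each input is the fingerprinting method [18], and the integration by parts is that of the van Trees inequality [19]. The information bounds for a single private input follow work on local DP [20], [21]. Our additions are the treatment of dropouts through posterior covariances and through data-dependent thinning.

Selection has also been studied in other intermediate models. Cheu and Ullman [22] prove an $\Omega(\sqrt d)$ bound for pan-private and robust shuffle protocols. Asi et al. [23] prove lower bounds for algorithms that access data through a Gaussian aggregation oracle. Those models have a trusted component that handles the reports. In ours, all such help ends before the data arrives, and the dependence on $d$ becomes linear.

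## IX. Conclusions

We have determined the minimax error of one-round private mean estimation with dropouts and collusion. We have also shown that, on dominated families, dropout tolerance reduces a trusted setup to local privacy. The leading constant is established only for small $\rho$ and small error. The general reduction needs Assumption 1, loses a factor $\log|\mathcal D|$, and need not be computationally efficient. Relaxing these restrictions and handling malicious devices remain open.

## References

[1] P. Kairouz et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, 2021.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *CCS*, 2017.

[3] G. Ács and C. Castelluccia, "I have a DREAM! (DiffeRentially privatE smArt Metering)," *Information Hiding*, 2011.

[4] R. Hu, Y. Guo, and Y. Gong, "Concentrated differentially private and utility preserving federated learning," arXiv:2003.13761.

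[5] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218.

[6] T.-H. H. Chan, E. Shi, and D. Song, "Privacy-preserving stream aggregation with fault tolerance," *Financial Cryptography*, 2012.

[7] J. Won, C. Ma, D. Yau, and N. Rao, "Proactive fault-tolerant aggregation protocol for privacy-assured smart metering," *INFOCOM*, 2014.

[8] S. Vithana, V. Cadambe, F. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289.

[9] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[10] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

[11] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

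[12] C. Canonne, G. Kamath, and T. Steinke, "The discrete Gaussian for differential privacy," *NeurIPS*, 2020.

[13] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" arXiv:0803.0924.

[14] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," *STOC*, 1994.

[15] A. Beimel, Y. Ishai, and E. Kushilevitz, "Ad hoc PSM protocols: Secure computation without coordination," *EUROCRYPT*, 2017.

[16] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: On simultaneously solving how and what," arXiv:1103.2626.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[19] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

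[20] J. Duchi, M. Jordan, and M. Wainwright, "Local privacy and statistical minimax rates," *FOCS*, 2013.

[21] J. Ullman, "Tight lower bounds for locally differentially private selection," arXiv:1802.02638.

[22] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," arXiv:2009.08000.

[23] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," arXiv:2610.38789.

## Appendix

### A. Proof of Theorem 1

If $u=p$, then $F=1$ and the local Gaussian mechanism suffices. Assume $u<p$.

*Error.* Put $B=\sigma^2$ and $A=\sigma^2\omega/(\sigma^2+\omega)$. Every pair $0<A<B$ arises in this way. The term subtracted in step 5 is $\mathbb E[z_i\mid b]$. Hence the error has mean zero and variance
$$
\frac{\sigma^2}{|S|}-\frac{\sigma^4}{n(\sigma^2+\omega)}\le\frac{pA+qB}{t} \tag{3}
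$$
in each coordinate. It is independent of the data, so the population risk is larger by at most $1/t$.

*Privacy.* Let $H=[n]\setminus C$ and $\ell=|H|\ge m$. For $i\in H$, subtract from $b_i$ the masks known to $C$, obtaining $b_i'$. Apart from independent variables, the view is equivalent to the two independent families
$$
y_i=x_i+z_i,\qquad y_i-b_i'=x_i-w_i-\sum_{j\in H\setminus\{i\}}\zeta_{ij}\qquad(i\in H).
$$
In each coordinate, the second family has covariance $\omega I+v(\ell I-\mathbf 1\mathbf 1^\top)$. The diagonal entries of its inverse are
$$
\frac1{\ell\omega}+\frac{1-1/\ell}{\omega+\ell v}\le\frac1{m\omega}+\frac1v .
$$
By Lemma 1, the protocol is private if $1/\sigma^2+1/(m\omega)+1/v\le2\rho$. For the dealer version, the second release is $\sum_iy_i-b$, and the condition is $1/\sigma^2+1/(n\omega)\le2\rho$. Since $1/\omega=1/A-1/B$, in each case the condition becomes
$$
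u/A+(1-u)/B\le2\rho, \tag{4}
$$
up to the term $1/v$, which can be made arbitrarily small.

*Parameters.* For $p<1$, take
$$
A=\frac{\sqrt F}{2\rho}\sqrt{\frac up},\qquad B=\frac{\sqrt F}{2\rho}\sqrt{\frac{1-u}{q}}.
$$
Then $A<B$, equality holds in (4), and $pA+qB=F/(2\rho)$. For $p=1$, let $B\to\infty$ and $A\to u/(2\rho)$ subject to (4). Running this choice with a budget slightly below $\rho$ absorbs $1/v$ and gives error at most $V'$.

*Emulating the dealer when $c<n/2$.* Any finite randomized function can be computed with perfect security against fewer than $n/2$ semi-honest parties [11]. Fix a grid width $\Delta$ and a modulus $M$. The devices draw their own pads and securely compute
$$
b'=\sum_i\mathrm{round}(z_i/\Delta)+Z\pmod M,
$$
which they send to the server. Here $Z$ is generated from finitely many random bits. Its law is within a pointwise factor $e^{\pm\iota}$ of a discrete Gaussian on $\mathbb Z^d$ with variance parameter $n\omega/\Delta^2$, reduced modulo $M$.

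The view is a post-processing of $(z_C,y,b')$. Given $y$, we have $z_i=y_i-x_i$, so the rounded sum has sensitivity at most $1/\Delta+\sqrt d$. The discrete Gaussian satisfies the same zCDP bound as the continuous one for integer shifts [12]. For $\iota=0$, Lemma 2 therefore gives the parameter
$$
\rho'=\frac1{2\sigma^2}+\frac{(1+\Delta\sqrt d)^2}{2n\omega}.
$$
The factor $e^{\pm\iota}$ increases $D_\alpha$ by at most $\iota(2\alpha-1)/(\alpha-1)$. Use this for $\alpha\ge1+\sqrt\iota$, and use monotonicity of $D_\alpha$ for smaller $\alpha$. The resulting parameter is at most $\rho'(1+\sqrt\iota)+2\iota+\sqrt\iota$.

The server lifts $b'$ to $(-M/2,M/2]^d$ and uses $\Delta b'$ in place of $b$. Let $\iota\to0$, then $M\to\infty$, and then $\Delta\to0$. The privacy and error bounds converge to those of the dealer version. ∎

### B. Proof of Theorem 2

Projecting $\hat x$ onto the unit ball does not increase either risk, so assume $\|\hat x\|\le1$. Fix $a>0$ with $a^2+2\rho<1$, and fix $\theta\in[-a,a]^d$. Let $x_i=\xi_i/\sqrt d$, where the $\xi_{ij}\in\{\pm1\}$ are independent with means $\theta_j$. Define
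$$
\eta_{ij}=\frac{\xi_{ij}-\theta_j}{\sqrt{1-\theta_j^2}},\qquad \gamma=\frac{2\rho}{1-a^2}<1,\qquad \Lambda=\frac{\gamma}{(1-\gamma)d}.
$$
Let $Y=(r_0,y_1,\dots,y_n)$. For $|H|\ge m$, let $Y_H=(Y,r_{[n]\setminus H},x_{[n]\setminus H})$.

**Step 1: one device.** Let $i\in H$ and $O=(Y_H,x_{-i})$. Comparing with the view in which $x_i$ is null, Lemma 2 gives $I(\xi_i;O)\le\rho$. The coordinates of $\xi_i$ are independent, so $\sum_jI(\xi_{ij};O)\le\rho$. Pinsker's inequality yields
$$
\mathbb E\big\|\mathbb E[\xi_i\mid O]-\theta\big\|^2\le2\rho. \tag{5}
$$
Thus $\Gamma_i=\mathrm{Cov}(\mathbb E[\eta_i\mid O])$ has trace at most $\gamma$.

**Step 2: one honest set.** Let $\ell=|H|$ and $\Sigma_H=\mathbb E\,\mathrm{Cov}(\eta_H\mid Y_H)$, an $\ell d\times\ell d$ matrix. Further conditioning reduces expected variance. Hence, for every $w=(w_i)_{i\in H}$ and every $i\in H$,
$$
w^\top\Sigma_Hw\ge w_i^\top(I-\Gamma_i)w_i .
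$$
So $\Sigma_H$ is invertible, and its Schur complement onto block $i$ dominates $I-\Gamma_i$. The $i$-th diagonal block of $\Sigma_H^{-1}$ is then at most $(I-\Gamma_i)^{-1}$, whose trace is at most $d+\gamma/(1-\gamma)$. Therefore $\operatorname{tr}\Sigma_H^{-1}\le\ell d(1+\Lambda)$.

Define
$$
e_H=\sum_{i\in H}\big(\eta_i-\mathbb E[\eta_i\mid Y_H]\big),\qquad \mu_H=\frac{\mathbb E\|e_H\|^2}{\ell d},
$$
$$
\nu_H=\operatorname*{avg}_{i\ne i'\in H}\frac{\mathbb E\operatorname{tr}\mathrm{Cov}(\eta_i-\eta_{i'}\mid Y_H)}{2d}.
$$
These are the normalized traces of $\Sigma_H$ on the subspace $\mathbf 1\otimes\mathbb R^d$ and on its orthogonal complement. For a unit vector $w$, we have $w^\top\Sigma_H^{-1}w\ge1/(w^\top\Sigma_Hw)$. Summing over orthonormal bases of the two subspaces and using convexity gives
$$
\frac{1/\ell}{\mu_H}+\frac{1-1/\ell}{\nu_H}\le1+\Lambda. \tag{6}
$$
The second term is omitted if $\ell=1$.

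**Step 3: combining honest sets.** Write $e,\mu,\nu$ for the quantities with $H=[n]$. We claim that
$$
\frac u\mu+\frac{1-u}\nu\le1+\Lambda. \tag{7}
$$
For $u=1/n$, this is (6). It remains to treat an interactive setup with $m\le n/2$. Below, averages are over all $m$-subsets $H$, and norms and inner products are in $L^2$.

Regard $H$ as one party and everyone else, including the server, as another. By Lemma 3, $\mathbb E[\eta_H\mid Y_H]$ depends only on the messages crossing this cut. Those messages are determined by $(r_H,x_H)$, and hence so is $e_H$. If $H'$ is disjoint from $H$, then $e_H$ is a function of $Y_{H'}$, so $\langle e_H,e_{H'}\rangle=0$.

Let $\bar e=\operatorname{avg}e_H$ and $E=\operatorname{avg}\|e_H\|^2$. Average the orthogonality relation over disjoint pairs and apply Lemma 4:
$$
0\ge\|\bar e\|^2-\frac m{n-m}\big(E-\|\bar e\|^2\big).
$$
This gives $\|\bar e\|^2\le mE/n$.

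Since $e-e_H$ is a function of $Y_H$, we have $\langle e,e_H\rangle=\|e_H\|^2$. Thus $E=\langle e,\bar e\rangle\le\|e\|\sqrt{mE/n}$, which means $\mu\ge\operatorname{avg}\mu_H$. For $m\ge2$, also $\nu\ge\operatorname{avg}\nu_H$, because $Y_H$ contains $Y$.

Averaging (6) and using convexity proves (7) with $1/m$ in place of $u$. The left side of (7) is affine in $u$, and $1/n\le u\le1/m$. This proves the claim.

**Step 4: dropouts.** Let $S$ be uniform of size $t$. Let $G\in\mathbb R^d$ be any bounded function of $(S,y_S,r_0)$, and put
$$
\kappa=\frac1d\,\mathbb E\Big\langle G,\sum_{i\in S}\eta_i\Big\rangle.
$$
We claim that
$$
\frac{\mathbb E\|G\|^2}d\ge\frac{\kappa^2}t\Big(1+\frac F\Lambda\Big). \tag{8}
$$
Given $S$, the vector $G$ is independent of $\eta_i$ for $i\notin S$. Set $w_i=1$ on $S$ and $w_i=z$ off $S$, for any real $z$. Then
$$
\kappa d=\mathbb E\Big\langle G,\sum_iw_i\,\mathbb E[\eta_i\mid Y]\Big\rangle .
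$$
The mean of $w$ is $\bar w=p+qz$, and $\|w-\bar w\mathbf 1\|^2=npq(1-z)^2$. The average of $ww^\top$ over $S$ is invariant under permutations. Also, $\mathbb E[\eta\mid Y]$ has covariance $I-\Sigma_{[n]}$. Hence
$$
\mathbb E\Big\|\sum_iw_i\,\mathbb E[\eta_i\mid Y]\Big\|^2=nd\big[\bar w^2(1-\mu)+pq(1-z)^2(1-\nu)\big].
$$
Minimizing over $z$ gives
$$
\frac{td}{p/(1-\mu)+q/(1-\nu)}=\frac{td}{1+pA+qB},\qquad A=\frac\mu{1-\mu},\quad B=\frac\nu{1-\nu}.
$$
Here $A$ and $B$ may be infinite, and terms with the factor $q$ are omitted if $q=0$.

Inequality (7) says that $u/A+(1-u)/B\le\Lambda$. By Cauchy–Schwarz, $pA+qB\ge F/\Lambda$. Applying Cauchy–Schwarz to the expression for $\kappa d$ proves (8).

**Step 5: averaging over $\theta$.** Take $G_j=(\sqrt d\,\hat x_j-\theta_j)/\sqrt{1-\theta_j^2}$, and define the bias $b(\theta)=\sqrt d\,\mathbb E_\theta\hat x-\theta$. Differentiating the law of the inputs gives
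$$
\kappa(\theta)=1+\frac1d\sum_j\partial_jb_j(\theta).
$$
The population error is at least $(1-a^2)\mathbb E\|G\|^2/d$. The empirical error is at least $1-a^2$ times
$$
\frac1d\,\mathbb E\Big\|G-\frac1t\sum_{i\in S}\eta_i\Big\|^2=\frac{\mathbb E\|G\|^2}d-\frac{2\kappa-1}t\ge\frac{\kappa^2F}{\Lambda t},
$$
where the last step uses (8) and $(\kappa-1)^2\ge0$. Since $F/(\Lambda t)=(1-a^2-2\rho)V$, both choices of $(R,U)$ satisfy
$$
R\ge(1-a^2)(1-a^2-2\rho)\,\kappa(\theta)^2\,U. \tag{9}
$$

In both cases $\|b(\theta)\|^2\le dR$. Draw the $\theta_j$ independently with density $a^{-1}\cos^2(\pi\theta_j/2a)$ on $[-a,a]$. This density vanishes at the endpoints and has Fisher information $\pi^2/a^2$. Integration by parts and Cauchy–Schwarz give
$$
\mathbb E\,\kappa(\theta)\ge1-\pi\sqrt R/a. \tag{10}
$$

For the first assertion, we may assume $R<U$ and $2\rho+9U^{1/3}<1$. Take $a=U^{1/6}$. Averaging (9) and using (10) yields $R\ge(1-2\rho-(2+2\pi)U^{1/3})U$.

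For the second assertion, take $a=1/2$. If $R\le1/160$, then $\mathbb E\kappa\ge1/2$, and (9) gives $R\ge3U/64$. ∎

### C. Proof of Theorem 3

Let $R$ be the supremum of the error over $D$. Use the inputs and prior of Appendix B with $a=1/2$, and assume $\|\hat x\|\le1$. The argument below uses only this compact family of distributions, so we may take $R$ to be the maximum over it. Assume $R\le1/160$.

Put $W=\sqrt d\,\hat x-\theta$ and $\psi_{ij}=(\xi_{ij}-\theta_j)/(1-\theta_j^2)$. Given $\theta$, the $\psi_{ij}$ are independent and centered, with variance at most $4/3$ and absolute value at most $2$. Inequality (10) did not use privacy or the law of $S$, so
$$
\sum_i\mathbb E\langle W,\psi_i\rangle=d\,\mathbb E\kappa\ge d/2.
$$

Given all messages, draw $K=\lceil n/(pq)\rceil$ independent response sets $S_1,\dots,S_K$. Run the decoder on each, and compute
$$
T_i=\frac1K\sum_{l=1}^K\frac{\mathbf 1\{i\in S_l\}-p}{\sqrt{pq}}\,W(S_l).
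$$
When $i\notin S_l$, the vector $W(S_l)$ is independent of $\psi_i$ given $\theta$. Hence
$$
\sum_i\mathbb E\langle T_i,\psi_i\rangle=\sqrt{q/p}\,\sum_i\mathbb E\langle W,\psi_i\rangle\ge\frac d2\sqrt{q/p}. \tag{11}
$$

Condition on $\theta$ and the server's full view. By Bessel's inequality, the conditional means of the $T_i$ contribute at most $dR$ to $\sum_i\mathbb E\|T_i\|^2$. Their conditional variances contribute at most $ndR/(Kpq)\le dR$. Thus
$$
\sum_i\mathbb E\|T_i\|\le\sqrt{2ndR}. \tag{12}
$$
Also, $\|T_i\|\le L:=2\sqrt{d/(pq)}$.

Let $T_i'$ be the same statistic when $x_i$ is null. It is independent of $\psi_i$ given $\theta$. So $\langle T_i',\psi_i\rangle$ has mean zero and mean absolute value at most $\sqrt{4/3}\,\mathbb E\|T_i'\|$.

Apply the DP inequality to tests that accept with probability proportional to $\|T_i\|$, or to the positive or negative part of $\langle T_i,\psi_i\rangle$. These tests have $\theta$ and $\xi_i$ hardwired and are of the allowed form. They give $\mathbb E\|T_i'\|\le e\,\mathbb E\|T_i\|+\delta L$ and
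$$
\mathbb E\langle T_i,\psi_i\rangle\le\sinh(\varepsilon)\,\mathbb E|\langle T_i',\psi_i\rangle|+4\delta\sqrt d\,L\le4\varepsilon\,\mathbb E\|T_i\|+6\delta\sqrt d\,L.
$$
Summing over $i$ and using (11) and (12),
$$
\frac d2\sqrt{q/p}\le4\varepsilon\sqrt{2ndR}+\frac{12n\delta d}{\sqrt{pq}}.
$$
The last term is at most $\frac d4\sqrt{q/p}$. Rearranging proves the theorem. ∎

### D. Proof of Theorem 4

**Step 1: thinning.** Draw $x\sim D_0^n$ and generate $Y=(r_0,y_1,\dots,y_n)$. Put each $i$ in $S$ independently with probability
$$
p_D(x_i)=pD(x_i)/D_0(x_i).
$$
Then $\Pr[i\in S,\ x_i=x]=pD(x)$, independently over $i$ and independently of the setup. Since $y_S$ does not depend on the inputs outside $S$, the triple $(S,y_S,r_0)$ has law $P_D$.

Let $O_i=(x_{-i},Y)$. For bounded functions $\varphi_i$, write $\varphi(i,o)=\varphi_i(o)$. By the definition of $Q$,
$$
\sum_i\mathbb E\big[p_D(x_i)\varphi_i(O_i)\big]=np\int\varphi\,d(QD). \tag{13}
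$$

**Step 2: Fisher information.** For $0<\lambda<1$, put $D^\lambda=(1-\lambda)D+\lambda D'$. Let $f_\lambda$ be the density of $QD^\lambda$ with respect to a common dominating measure. For a bounded function $G$ of $(S,y_S,r_0)$, thin according to $D^\lambda$ and define
$$
\varphi_i=\mathbb E\big[G(S\cup\{i\})-G(S\setminus\{i\})\mid x,Y\big].
$$
Given $Y$, the value of $G$ depends only on $S$, and the law of $S\setminus\{i\}$ depends only on $x_{-i}$. So $\varphi_i$ is a function of $O_i$.

The quantity $\mathbb E[G\mid x,Y]$ is multilinear in the inclusion probabilities, with partial derivatives $\varphi_i$. By (13),
$$
\frac d{d\lambda}\mathbb E_\lambda G=np\int\varphi\,(f_1-f_0).
$$
Given $(x,Y)$, the inclusion indicators are independent with means $p_i=p_{D^\lambda}(x_i)\le1-s$. Bessel's inequality gives $\sum_ip_i(1-p_i)\varphi_i^2\le\mathbb E[G^2\mid x,Y]$. Using (13) again,
$$
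snp\int\varphi^2f_\lambda\le\mathbb E_\lambda G^2.
$$
Cauchy–Schwarz now yields
$$
\Big(\frac d{d\lambda}\mathbb E_\lambda G\Big)^2\le\frac{np}s\,\mathbb E_\lambda G^2\int\frac{(f_1-f_0)^2}{f_\lambda}.
$$
Take $G$ to be the score of $P_{D^\lambda}$ at the given $\lambda$. It is bounded by $n/\min\{\lambda,1-\lambda\}$. Since $(\sqrt{f_0}+\sqrt{f_1})^2\le f_\lambda/(\lambda(1-\lambda))$, the Fisher information of $P_{D^\lambda}$ satisfies
$$
J(\lambda)\le\frac{np}s\cdot\frac{h^2(QD,QD')}{\lambda(1-\lambda)}.
$$
Finally, $h(P_D,P_{D'})\le\frac12\int_0^1\sqrt{J(\lambda)}\,d\lambda$ and $\int_0^1(\lambda(1-\lambda))^{-1/2}d\lambda=\pi$. This proves (2).

**Step 3: simulation.** The server collects $N$ outputs of $Q$ and computes a maximum likelihood estimate $\hat D\in\mathcal D$. It then simulates the original protocol on data from $\hat D$.

By Markov's inequality for the square root of the likelihood ratio, a fixed $D'$ has likelihood at least that of the true $D$ with probability at most $\exp(-Nh^2(QD,QD')/2)$. So, with probability at least $1-\beta$,
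$$
h^2(QD,Q\hat D)\le\frac2N\log\frac{|\mathcal D|}\beta.
$$
On this event, (2) gives $h(P_D,P_{\hat D})\le\beta$. The total variation error is therefore at most $2\beta$. ∎

### E. Proof of Theorem 5

*Lower bound.* Let $D_0$ be uniform on $\{\pm1\}^d$, and let $D_j(x)=(1+2\tau x_j)D_0(x)$. A successful protocol must output $j$ under $D_j$. Since $p(1+2\tau)\le1$, the thinning of Appendix D applies.

Let $B_i=\mathbf 1\{i\in S\}$. Marginally, the $B_i$ are i.i.d. Bernoulli$(p)$. The joint law of $(B,Y)$ produces $P_{D_j}$, and the product of its marginals produces $P_{D_0}$. Hence
$$
\mathrm{KL}(P_{D_j}\|P_{D_0})\le I(B;Y)\le\sum_iI(B_i;O_i)\le\frac{4\tau^2p}q\sum_i\mathbb E\big(\mathbb E[x_{ij}\mid O_i]\big)^2.
$$
The second inequality uses the chain rule and the fact that $B_{<i}$ is generated from $x_{<i}$ by independent coins. The third bounds Bernoulli KL divergence by $\chi^2$ divergence.

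By (5), the average of these divergences over $j$ is at most $8\tau^2\rho np/(qd)$. Fano's inequality requires it to be at least $\frac23\log d-\log2\ge\frac13\log d$. So $n=\Omega(qd\log d/(\rho\tau^2))$. Data processing also gives $\mathrm{KL}(P_{D_j}\|P_{D_0})\le4n\tau^2$, so $n=\Omega(\log d/\tau^2)$.

*Upper bound.* Run Algorithm 1 on $x_i/\sqrt d$ with $\sigma^2=m\omega=v=3/(2\rho)$, and output the largest coordinate. Appendix A shows that this is private.

The decoder subtracts a conditional mean, so its variance is at most that of $(\sum_{i\in S}y_i-b)/|S|$. After rescaling, each coordinate has centered Gaussian error with variance at most
$$
\frac{3d\,(n-|S|+2)}{2\rho|S|^2}.
$$
For $n$ above an absolute constant, with probability at least $0.9$ we have $n-|S|\le20qn$ and $|S|\ge n/4$. Gaussian and Hoeffding tail bounds then make all coordinate estimates accurate to $\tau/2$ with probability $0.9$, provided $n$ is a sufficiently large constant times
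$$
\frac{qd\log d}{\rho\tau^2}+\frac1\tau\sqrt{\frac{d\log d}\rho}+\frac{\log d}{\tau^2}.
$$
Since $q\ge2\tau$ and $\rho\le1$, the first term dominates the second. ∎
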